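# A short proof of the Miao–Ben-Israel formula for ℓ_p–approximate solutions of m linear equations of rank m − 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real $m\times n$ matrix of rank $m-1\ge 1$, and let $1\le p\le\infty$. Miao and Ben-Israel gave explicit convex weights, depending on $A$ and $p$ but not on $\mathbf b$, for averaging the basic solutions of $A\mathbf x=\mathbf b$. The average $\mathbf x^*$ has these properties:

(a) It minimizes $\|A\mathbf x-\mathbf b\|_p$.

(b) It is the minimizer of least euclidean norm if $1<p<\infty$, and also if $p=1$ or $p=\infty$ under a condition on the minors of $A$.

(c) Its residual is an explicit function of the least squares residual.

This note verifies (a)–(c) directly, using only Hölder's inequality, Cramer's rule and the Cauchy–Binet formula. The convex hull theorem of Ben-Tal and Teboulle, the Kuhn–Tucker conditions and full-rank factorizations are not needed.

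**Key words:** Inconsistent linear equations. ℓ_p–approximation. Basic solutions. Generalized inverses. Hölder's inequality. Cramer's rule.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m-1\ge1$, let $\mathbf b\in\mathbb R^m$, and let $1\le p,q\le\infty$ satisfy $1/p+1/q=1$. These assumptions hold throughout. The equation

$$A\mathbf x=\mathbf b \tag{1.1}$$

has the **residual** $\mathbf r(\mathbf x):=A\mathbf x-\mathbf b$, and a vector at which $\|\mathbf r(\mathbf x)\|_p$ is least is called an **ℓ_p–approximate solution**. Ranges and null spaces are written $R(\cdot)$ and $N(\cdot)$, unit vectors $\mathbf e_i$, and the Moore–Penrose inverse $A^\dagger$.

The letter $I$ always denotes a set of $m-1$ rows, and **$i$ denotes the row that $I$ omits**. The letter $J$ denotes a set of $m-1$ columns. The corresponding submatrices are $A_{I*}$, $A_{*J}$ and $A_{IJ}$, and the first two have **volumes** [1]

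$$\operatorname{vol}A_{I*}:=\sqrt{\det A_{I*}A_{I*}^T}\,,\qquad \operatorname{vol}A_{*J}:=\sqrt{\det A_{*J}^TA_{*J}}\,.$$

Let $\mathcal I$ and $\mathcal J$ consist of the sets $I$ and $J$ of nonzero volume. Then $A_{IJ}$ is nonsingular exactly when $I\in\mathcal I$ and $J\in\mathcal J$ (see §2). In that case the **basic solution** $\mathbf x_{IJ}\in\mathbb R^n$ equals $A_{IJ}^{-1}\mathbf b_I$ on $J$ and zero off $J$. Define the **weights**

$$\mu_I:=\frac{\operatorname{vol}^qA_{I*}}{\sum_{I'\in\mathcal I}\operatorname{vol}^qA_{I'*}}\quad(p>1),\qquad 
\nu_J:=\frac{\operatorname{vol}^2A_{*J}}{\sum_{J'\in\mathcal J}\operatorname{vol}^2A_{*J'}}\,. \tag{1.2}$$

For $p=1$, choose any $L\in\mathcal I$ of largest volume, let $\ell$ be the row it omits, and put $\mu_L:=1$ and $\mu_I:=0$ for $I\ne L$. The subject of this note is the convex combination

$$\mathbf x^*:=\sum_{I\in\mathcal I}\sum_{J\in\mathcal J}\mu_I\,\nu_J\,\mathbf x_{IJ}\,. \tag{1.3}$$

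The main theorem of Miao and Ben-Israel [11, Theorem 4.1] says that $\mathbf x^*=\sum_{I\in\mathcal I}\mu_IA_{I*}^\dagger\mathbf b_I$ is the ℓ_p–approximate solution of least euclidean norm, under the following hypothesis.

**Condition (U).** One of these holds:

- $1<p<\infty$.
- $p=\infty$, and any $m-1$ rows of $A$ are linearly independent.
- $p=1$, and for some $J$ one of the $m$ numbers $|\det A_{IJ}|$ is strictly larger than the others.

The proof in [11], which is the only one I know, has five steps.

1. For $n=m-1$, the theorem of Ben-Tal and Teboulle [2] places a minimizer in the convex hull of the basic solutions.
2. A Schur complement gives the residuals of the basic solutions.
3. The weights are optimized over a simplex, separately for $p=1$, for $p=\infty$ and, by the Kuhn–Tucker conditions, for $1<p<\infty$.
4. A full-rank factorization, with product rules for volumes and Moore–Penrose inverses, carries the result to general $n$.
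5. The determinantal formula for the Moore–Penrose inverse [1], [3] is quoted.

The proof below dispenses with steps 1–4, and proves the required case of step 5 in a few lines. It rests on one observation: the volumes of the row sets are proportional to the absolute values of the coordinates of a normal vector to $R(A)$. Once the weights are written in these coordinates, the residual of (1.3) is visibly an equality case of Hölder's inequality, so no optimization problem has to be solved.

The ingredients are old, and only their arrangement is offered as new. The nearest point of a hyperplane in an arbitrary norm is classical, see [4], [8], and Erdelsky [5] discusses its linear dependence on $\mathbf b$. These facts give the optimal residual, but they do not give the representation (1.3). The hyperplane of residuals appears in [11, §2], and the single nonzero entry of a basic residual in [11, §3]. Lemma 4.1 is a case of the formula in [1], [3]. The usual short proof of such formulas applies Cramer's rule to a Gram matrix and then expands, see [6, §3.1]. Here the terms are simply regrouped, a device I recall from algebraic treatments of Kirchhoff's network theorem [9], [12].

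- §2 expresses the minors of $A$ and the basic residuals through the normal vector.
- §3 shows that $\mathbf x^*$ is optimal for every $1\le p\le\infty$. This includes [11, Theorems 3.1–3.3].
- §4 completes the proof of the main theorem, and shows that (U) cannot be weakened.
- §5 reads off the auxiliary equations of [11, §5].

## 2 Minors and residuals

The range of $A$ is a hyperplane. Fix $\mathbf z\in\mathbb R^m$ and $c\in\mathbb R$ with

$$R(A)=\mathbf z^\perp,\qquad \|\mathbf z\|_q=1,\qquad c:=-\langle\mathbf z,\mathbf b\rangle . \tag{2.1}$$

**Lemma 2.1** There is a nonzero vector $\mathbf w=(w_J)$ such that, for all $I$, $J$ and $\mathbf y\in\mathbb R^m$,

$$\det(A_{*J},\mathbf y)=w_J\langle\mathbf z,\mathbf y\rangle,\qquad |\det A_{IJ}|=|z_i|\,|w_J|, \tag{2.2}$$

$$\operatorname{vol}A_{I*}=|z_i|\,\|\mathbf w\|_2,\qquad \operatorname{vol}A_{*J}=\|\mathbf z\|_2\,|w_J| . \tag{2.3}$$

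**Proof.** Any $m$ vectors of $R(A)$ are dependent. So the linear form $\mathbf y\mapsto\det(A_{*J},\mathbf y)$ vanishes on $\mathbf z^\perp$, and is a multiple of $\langle\mathbf z,\mathbf y\rangle$. Taking $\mathbf y=\mathbf e_i$ gives the second identity in (2.2), and $\mathbf w\neq\mathbf 0$ because some $A_{IJ}$ is nonsingular. By the Cauchy–Binet formula, $\operatorname{vol}^2A_{I*}=\sum_J\det^2A_{IJ}$ and $\operatorname{vol}^2A_{*J}=\sum_I\det^2A_{IJ}$. This gives (2.3). □

Thus $I\in\mathcal I$ means $z_i\ne0$, $J\in\mathcal J$ means $w_J\ne0$, and $A_{IJ}$ is nonsingular exactly when both hold. Since $\|\mathbf z\|_q=1$, we get, for all $I\in\mathcal I$ and $J\in\mathcal J$,

$$\mu_I=|z_i|^q\ \ (p>1),\qquad |z_\ell|=1\ \ (p=1),\qquad \nu_J=\frac{w_J^2}{\|\mathbf w\|_2^2}=\frac{\det^2A_{IJ}}{\operatorname{vol}^2A_{I*}}\,. \tag{2.4}$$

**Lemma 2.2** For all $\mathbf x\in\mathbb R^n$, $I\in\mathcal I$ and $J\in\mathcal J$,

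$$\langle\mathbf z,\mathbf r(\mathbf x)\rangle=c,\qquad \mathbf r(\mathbf x_{IJ})=\frac{c}{z_i}\,\mathbf e_i\,. \tag{2.5}$$

**Proof.** The first identity holds because $\mathbf z\perp A\mathbf x$. The residual of $\mathbf x_{IJ}$ vanishes on $I$, and the first identity determines its remaining entry. □

## 3 ℓ_p–approximate solutions

Define $\mathbf u:=\sum_{I\in\mathcal I}(\mu_I/z_i)\,\mathbf e_i$. By (2.4),

$$u_i=(\operatorname{sign}z_i)\,|z_i|^{q-1}\ \ (p>1),\qquad \mathbf u=\mathbf e_\ell/z_\ell\ \ (p=1), \tag{3.1}$$

where $u_i=0$ if $z_i=0$. In every case $\|\mathbf u\|_p=1$. This is evident for $p=1$ and $p=\infty$, and otherwise it follows from $(q-1)p=q$.

**Theorem 3.1** Let $A\in\mathbb R^{m\times n}$ have rank $m-1\ge1$, and let $1\le p\le\infty$. Then $\mathbf x^*$ is an ℓ_p–approximate solution of (1.1), its residual is $c\,\mathbf u$, and for every $J\in\mathcal J$

$$\min_{\mathbf x}\|A\mathbf x-\mathbf b\|_p=|c|=\frac{|\det(A_{*J},\mathbf b)|}{\|(\det A_{IJ})_I\|_q}\,. \tag{3.2}$$

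**Proof.** The map $\mathbf r$ is affine, so averaging the basic residuals (2.5) with the weights $\mu_I\nu_J$ gives $\mathbf r(\mathbf x^*)=c\,\mathbf u$. For any $\mathbf x$, Hölder's inequality now gives

$$\|\mathbf r(\mathbf x)\|_p\ \ge\ |\langle\mathbf z,\mathbf r(\mathbf x)\rangle|\ =\ |c|\ =\ \|\mathbf r(\mathbf x^*)\|_p\,.$$

By (2.2), the fraction in (3.2) has numerator $|w_J|\,|c|$ and denominator $|w_J|$. □

**Remark 3.1** If $n=m-1$, there is only one $J$, and $\operatorname{vol}A_{I*}=|\det A_{I*}|$. Then (1.3) and (3.2) are the solutions and optimal values in Theorems 3.1, 3.2 and 3.3 of [11].

## 4 The ℓ_p–approximate solution of minimum ℓ_2–norm

The next lemma places $\mathbf x^*$ in the row space of $A$.

**Lemma 4.1** For each $I\in\mathcal I$, the vector $\mathbf s:=\sum_{J\in\mathcal J}\nu_J\,\mathbf x_{IJ}$ lies in $R(A^T)$ and equals $A_{I*}^\dagger\mathbf b_I$.

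**Proof.** Write $B:=A_{I*}$ and fix a column index $j$. Only the sets $J\in\mathcal J$ containing $j$ contribute to $s_j$. For such a set put $K:=J\setminus\{j\}$. Cramer's rule and (2.4) give

$$(\mathbf x_{IJ})_j=\frac{\det(B_{*K},\mathbf b_I)}{\det(B_{*K},B_{*j})}\,,\qquad \nu_J=\frac{\det^2(B_{*K},B_{*j})}{\operatorname{vol}^2B}\,.$$

Hence

$$s_j=\frac1{\operatorname{vol}^2B}\sum_K\det(B_{*K},\mathbf b_I)\,\det(B_{*K},B_{*j})\,. \tag{4.1}$$

We may let $K$ run over *all* sets of $m-2$ columns (only the empty set if $m=2$), since the last determinant vanishes in every added term. The right side of (4.1) is then a linear form, the same for all $j$, evaluated at the column $B_{*j}$. Therefore $\mathbf s=B^T\mathbf y$ for some $\mathbf y$, and in particular $\mathbf s\in R(A^T)$.

As an average of solutions of $B\mathbf x=\mathbf b_I$, the vector $\mathbf s$ is also a solution. So $BB^T\mathbf y=\mathbf b_I$, and $\mathbf s=B^T(BB^T)^{-1}\mathbf b_I=B^\dagger\mathbf b_I$. □

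**Theorem 4.1** (Miao and Ben-Israel) Let $A\in\mathbb R^{m\times n}$ have rank $m-1\ge1$, and assume (U). Then the ℓ_p–approximate solutions of (1.1) form the set $\mathbf x^*+N(A)$, and the unique one of least euclidean norm is

$$\mathbf x^*=\sum_{I\in\mathcal I}\sum_{J\in\mathcal J}\mu_I\,\nu_J\,\mathbf x_{IJ}=\sum_{I\in\mathcal I}\mu_I\,A_{I*}^\dagger\mathbf b_I\,. \tag{4.2}$$

For $p=1$, the row set singled out by (U) is $L$, and $\mathbf x^*=A_{L*}^\dagger\mathbf b_L$.

**Proof.** We first check that $c\,\mathbf u$ is the only optimal residual. This is clear if $c=0$. Otherwise write an optimal residual as $c\,\mathbf v$. By (2.5) and (3.2), $\langle\mathbf z,\mathbf v\rangle=\|\mathbf v\|_p=\|\mathbf z\|_q=1$, so Hölder's inequality holds with equality.

- If $1<p<\infty$, equality means that $z_iv_i\ge0$ and $|v_i|^p=|z_i|^q$ for all $i$.
- If $p=\infty$, it means that $z_iv_i=|z_i|$ for all $i$. By (U), no $z_i$ is zero.
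- If $p=1$, it means that $z_iv_i=|v_i|$ for all $i$. By (U) and (2.2), $|z_i|$ has a unique maximizer, which must be $\ell$. So $|z_i|<1$ and $v_i=0$ for $i\ne\ell$, and $v_\ell=1/z_\ell$.

In each case $\mathbf v=\mathbf u$ by (3.1). The ℓ_p–approximate solutions therefore form the set $\mathbf x^*+N(A)$.

Lemma 4.1 gives (4.2), and shows that $\mathbf x^*\in R(A^T)=N(A)^\perp$. By Pythagoras' theorem, $\mathbf x^*$ is the unique shortest vector of $\mathbf x^*+N(A)$. □

This completes the proof of the main theorem. For its matrix form, let $\widehat{A_{IJ}^{-1}}$ denote the $n\times m$ matrix of the linear map $\mathbf b\mapsto\mathbf x_{IJ}$. The weights do not involve $\mathbf b$, so Theorems 3.1 and 4.1 give the following.

**Corollary 4.1** Let $A\in\mathbb R^{m\times n}$ have rank $m-1\ge1$, let $1\le p\le\infty$, and put

$$X:=\sum_{I\in\mathcal I}\sum_{J\in\mathcal J}\mu_I\,\nu_J\,\widehat{A_{IJ}^{-1}}\,.$$

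Then $X\mathbf b$ is an ℓ_p–approximate solution for every $\mathbf b$. Under (U) it is the one of least euclidean norm, and if also $n=m-1$ it is the only one. □

**Example 4.1** Let $A=\begin{pmatrix}1&2\\2&4\end{pmatrix}$ and $1<p\le\infty$. The first row gives the basic solutions $(b_1,0)^T$ and $(0,b_1/2)^T$, and the second gives $(b_2/2,0)^T$ and $(0,b_2/4)^T$. The row weights are in the ratio $1:2^q$ and the column weights in the ratio $1:4$. So

$$\mathbf x^*=\frac{b_1+2^{q-1}b_2}{5(1+2^q)}\begin{pmatrix}1\\2\end{pmatrix},\qquad \mathbf r(\mathbf x^*)=\frac{b_2-2b_1}{1+2^q}\begin{pmatrix}2^{q-1}\\-1\end{pmatrix}.$$

The first vector lies in the row space. The second gives equality in Hölder's inequality against the normal vector $(2,-1)^T$.

**Remark 4.1** If (U) fails, then no matrix $Y$ gives the minimum ℓ_2–norm ℓ_p–approximate solution $Y\mathbf b$ for every $\mathbf b$. One instance is [11, Example 4.1]. The general case follows by the standard device of testing linearity on vectors whose best approximation is zero, cf. [7].

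Indeed, $\langle\mathbf z,\mathbf u\rangle=\|\mathbf u\|_p=1$, and when (U) fails a second vector $\mathbf u'\ne\mathbf u$ has the same properties. For $p=\infty$ take $\mathbf u':=\mathbf u+\mathbf e_k$, where $z_k=0$. For $p=1$ take $\mathbf u':=\mathbf e_k/z_k$, where $k\ne\ell$ and $|z_k|=1$. By (3.2), $\mathbf x=\mathbf 0$ is optimal both for $\mathbf b=\mathbf u$ and for $\mathbf b=\mathbf u'$, so $Y(\mathbf u-\mathbf u')=\mathbf 0$. But $\mathbf u-\mathbf u'$ is a nonzero vector of $\mathbf z^\perp=R(A)$, so $AY(\mathbf u-\mathbf u')=\mathbf u-\mathbf u'\ne\mathbf 0$, a contradiction.

## 5 Auxiliary equations

If $\mathbf b\in R(A)$, the ℓ_p–approximate solutions are just the solutions of (1.1). Otherwise a suitable choice of $\mathbf z$ yields Theorems 5.1–5.3 and Corollary 5.1 of [11]. The case $p=\infty$, $n=m-1$ is older, see [4], [10].

**Corollary 5.1** Let $A\in\mathbb R^{m\times n}$ have rank $m-1\ge1$, let $\mathbf b\notin R(A)$, and let $\boldsymbol\rho$ be the least squares residual. For $1<p\le\infty$ define $\mathbf r^{\{p\}}$ by

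$$r_i^{\{p\}}:=\frac{\|\boldsymbol\rho\|_2^2}{\|\boldsymbol\rho\|_q^q}\,(\operatorname{sign}\rho_i)\,|\rho_i|^{q-1}, \tag{5.1}$$

read as $0$ when $\rho_i=0$. For $p=1$ let $\ell$ be any maximizer of $|\rho_i|$, and define

$$\mathbf r^{\{1\}}:=\frac{\|\boldsymbol\rho\|_2^2}{\rho_\ell}\,\mathbf e_\ell\,. \tag{5.2}$$

Then $A\mathbf x=\mathbf b+\mathbf r^{\{p\}}$ is consistent, and its solutions are ℓ_p–approximate solutions of (1.1). Under (U) there are no others.

**Proof.** The vector $\boldsymbol\rho$ is nonzero and orthogonal to $R(A)$, so we may take $\mathbf z=\boldsymbol\rho/\|\boldsymbol\rho\|_q$. By (2.3), the maximizers of $|\rho_i|$ are exactly the choices of $\ell$ allowed in §1. Since $\boldsymbol\rho$ is a residual, (2.5) gives $c=\|\boldsymbol\rho\|_2^2/\|\boldsymbol\rho\|_q$. Substitution in (3.1) shows that $c\,\mathbf u=\mathbf r^{\{p\}}$. The solution set of the auxiliary equation is therefore $\mathbf x^*+N(A)$, and Theorems 3.1 and 4.1 give the two assertions. □
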